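\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\cl}[3]{\left\langle #1\right\rangle_{#2}^{#3}}

\title{Hierarchical Simple Games with Sublinear Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical simple games were invented for secret sharing, and all of them are ideal. The known ideal schemes, however, need long secrets. When the number of levels is proportional to the number $n$ of players, the known perfect schemes use $\Omega(n)$ bits per share even for a one-bit secret. We show that, for secrets of up to $\lceil\log n\rceil$ bits, shares of $O(\sqrt n\log^{3/2}n)$ bits suffice for every disjunctive or conjunctive hierarchical game, and shares of $O(\sqrt n\log^2 n)$ bits suffice for every ideal complete game. The schemes are perfect, linear and explicit.
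\end{abstract}

\section{Introduction}

An organisation that protects a key rarely treats all its members alike. Suppose that its $n=2m$ members are ranked by seniority. The key may be used by any group that has a strict majority among the two most senior members, or among the four most senior, or among the six most senior, and so on. This is a disjunctive hierarchical game with $m$ levels. Such games were introduced by Simmons (1990), and their conjunctive counterparts by Tassa (2007), to describe who may learn a shared secret. The first practical question about them is how many bits each member has to store.

For a simple majority game and a short secret, the scheme of Shamir (1979) needs about $\log n$ bits, and it extends to weighted games with small weights. Deep hierarchies cannot be handled in this way. A disjunctive hierarchical game without passers and dummies can be weighted only if it has at most two levels (Beimel, Tassa \& Weinreb, 2008; Gvozdeva, Hameed \& Slinko, 2013). Hameed and Slinko (2012) showed that rough weights reach only one level further.

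Two general methods remain. One is to run a separate Shamir scheme for each level, which costs $O(m\log n)$ bits. The other is to use an ideal scheme, in which the shares are as long as the secret. All hierarchical games have ideal schemes (Brickell, 1989; Tassa, 2007), and Farr\`as and Padr\'o (2012) classified the complete games that have them. But these schemes work over large fields, and a short secret must be padded. Random coefficients serve all coalitions at once over a field with $2^{O(n)}$ elements, which means shares of $O(n)$ bits. Explicit constructions give, for instance, $O(mk^2\log n)$ bits, where $k$ is the largest threshold (Brickell, 1989; Chen, Tang \& Lin, 2022; Padr\'o, 2023). For the game above we know of no earlier perfect scheme with shares of $o(n)$ bits, even for a one-bit secret.

This paper gives sublinear shares for hierarchies of any depth. Every hierarchical game admits a perfect scheme for secrets of $\ell\ge\log n$ bits with shares of $O((\sqrt{n\ell}+\ell)\log n)$ bits (Theorem~\ref{mainH}). For secrets of up to $\lceil\log n\rceil$ bits, every ideal complete game admits a perfect scheme with shares of $O(\sqrt n\log^2n)$ bits (Theorem~\ref{mainC}). We do not claim that $\sqrt n$ is optimal.

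As a by-product we treat disjunctive hierarchies that keep growing, known as dynamic thresholds (Komargodski, Naor \& Yogev, 2018). For a one-bit secret and thresholds fixed in advance, we obtain a linear scheme in which the $t$th share never exceeds $O(t\log t)$ bits (Theorem~\ref{mainE}). The published bounds for perfect schemes that we know of are $O(t^4\log t)$ (Komargodski \& Paskin-Cherniavsky, 2017) and $O(t^4)$ (Xing \& Yuan, 2024).

Our main tool extends the composition of schemes along a monotone formula (Benaloh \& Leichter, 1990) to formulas whose gates pass on numbers of votes. A gate with $r+1$ possible outputs \emph{adds} $r-1$ symbols to the precision needed below it, whereas treating its outputs separately would multiply the shares by $r$. Several ingredients have precedents. Derivatives of a polynomial were used by Tassa (2007), and powers of an indeterminate isolate a leading term in Brickell (1989) and Padr\'o (2023). Cheng, Cao, Lin and Yu (2024) run Shamir's scheme over truncated polynomial rings. Our rebalancing of formulas is in the spirit of Bshouty, Cleve and Eberly (1995).

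\section{Preliminaries}

Logarithms are binary, $y^+=\max(y,0)$, and intervals consist of integers. All constants in $O(\cdot)$ are absolute.

\subsection{Simple Games and Hierarchies}

A \emph{simple game} on $P=\{1,\dots,n\}$ is a family of \emph{winning} coalitions that is closed under taking supersets. We assume that $n\ge2$, that $P$ wins and that $\emptyset$ loses. A \emph{passer} wins alone, and a \emph{dummy} lies in no minimal winning coalition. A game is \emph{complete} if its players can be ordered so that a winning coalition stays winning when a member is replaced by an earlier non-member. A \emph{subgame} is obtained by allowing only coalitions inside a given set of players. In the \emph{dual} game, $X$ wins if and only if $P\setminus X$ loses in the original one.

For a coalition $X$ we put $x_i=1$ if $i\in X$ and $x_i=0$ otherwise. We write $S_t=x_1+\dots+x_t$, with $S_0=0$.

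\begin{definition}
Let $0<N_1<\dots<N_m=n$, and let $k_1\le\dots\le k_m$ be positive integers. In the \emph{disjunctive hierarchical game} with these parameters, $X$ wins if $S_{N_i}\ge k_i$ for some $i$. In the \emph{conjunctive hierarchical game}, $X$ wins if $S_{N_i}\ge k_i$ for all $i$. The $i$th \emph{level} is $(N_{i-1},N_i]$, where $N_0=0$.
\end{definition}

The following observation is due to Gvozdeva et al.\ (2013).

\begin{proposition}\label{dualgame}
The dual of a conjunctive hierarchical game is a disjunctive one.
\end{proposition}

\begin{proof}
A coalition wins in the dual game if and only if $S_{N_i}\ge k_i^*=N_i-k_i+1$ for some $i$. These thresholds are positive since $P$ wins in the original game. Replacing $k_i^*$ by $\min_{j\ge i}k_j^*$ makes them nondecreasing and does not change the game.
\end{proof}

\subsection{Linear Secret Sharing Schemes}

Let $F$ be a finite field, whose elements we call \emph{symbols}. A \emph{linear scheme} consists of finite-dimensional $F$-spaces $Y$ and $\Omega$ and of $F$-linear maps $\sigma_i\colon Y\times\Omega\to F^{s_i}$. Given an input $y\in Y$, the dealer draws $\omega\in\Omega$ uniformly and hands $\sigma_i(y,\omega)$ to player $i$. The \emph{kernel} of a coalition $X$ is
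\[
K_X=\{y\in Y\mid \text{there is }\omega\text{ with }\sigma_i(y,\omega)=0\text{ for all }i\in X\}.
\]
The shares of $X$ are uniformly distributed on a coset of a fixed subspace. For two inputs $y,y'$ these cosets coincide if $y-y'\in K_X$ and are disjoint otherwise. Thus $X$ learns exactly the class of $y$ modulo $K_X$.

The scheme is a \emph{perfect scheme} for a game if $K_X=0$ for every winning $X$ and $K_X=Y$ for every losing $X$. Such a scheme also serves every subgame and, by padding, every shorter secret. A game is \emph{ideal} if, for some finite set of at least two secrets, it has a scheme with exact recovery and perfect privacy (linear or not) in which every share is taken from a set of the same size.

\subsection{Ideal Complete Games}

Ideal complete games were classified by Farr\`as and Padr\'o, who use the word ``hierarchical'' for all complete games. We need one direction of their theorem, which we state player by player rather than level by level. An equivalent description, as ports of lattice path matroids, is given by Mo (2023); see also Padr\'o (2023).

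\begin{theorem}[Farr\`as \& Padr\'o, 2012]\label{FP}
Let $G$ be an ideal complete game without dummies. Its players can be numbered so that, for some positive integers $a_1\le\dots\le a_n$ and $b_1\le\dots\le b_n$ with $a_t\le b_t$ for all $t$, a coalition wins if and only if there is a $t$ such that
\[
S_t\ge b_t\qquad\text{and}\qquad S_{u-1}\ge a_u-1\ \text{ for all }1\le u\le t.
\]
\end{theorem}

\section{Sharing Scores. First Results}

\subsection{Scores and Gates}

A \emph{score} is a function $A\colon 2^P\to\Z$ such that $A(X)\le A(X')$ whenever $X\subseteq X'$. Its \emph{width} is $A(P)-A(\emptyset)$. A simple game is the same thing as a score with $A(\emptyset)=0$ and $A(P)=1$. For $p\ge1$ let $R_p=F[\pi]/(\pi^p)$. An element of $R_p$ consists of $p$ symbols.

\begin{definition}
A \emph{$p$-scheme} for a score $A$ is a linear scheme whose input is a vector $y=(y_j)_{A(\emptyset)\le j<A(P)}$ over $R_p$ and which has the following property. For every coalition $X$ there are $C_{jk}\in R_p$ such that
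\begin{equation}\label{kernel}
K_X=\Bigl\{y\Bigm| y_j=\pi\sum_{k\ge A(X)}C_{jk}y_k\ \text{ for all }j<A(X)\Bigr\}.
\end{equation}
\end{definition}

In a $1$-scheme, $X$ learns the coordinates $y_j$ with $j<A(X)$ and nothing else. For larger $p$ it learns them with an error that is divisible by $\pi$. If $A$ is a simple game, there is only one coordinate and the sum in \eqref{kernel} is empty. So a $p$-scheme for a game is a perfect scheme for secrets of $p$ symbols.

Adding a constant to a score only renames the coordinates. A score of width $0$ has a $p$-scheme with empty shares. The score $x_i$ has a $p$-scheme in which player $i$ receives the input.

Write $\cl{y}{\lambda}{\mu}=\min(\mu,\max(\lambda,y))$, where $\lambda\le\mu$ are integers, or $\lambda=-\infty$, or $\mu=\infty$. A \emph{gate} with $g$ arguments is an operation
\[
(A_1,\dots,A_g)\mapsto\cl{\nu+A_1+\dots+A_g}{\lambda}{\mu},\qquad \nu\in\Z.
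\]
It turns scores into a score. The next lemma is the basis of all our constructions.

\begin{lemma}\label{gate}
Let $A$ be obtained from scores $A_1,\dots,A_g$ by a gate, where $g\le|F|$, and let $A$ have width $r\ge1$. Suppose that every $A_i$ has a $(p+r-1)$-scheme. Then $A$ has a $p$-scheme in which the share of each player is the list of that player's shares in these $g$ schemes.
\end{lemma}

\begin{proof}
Subtracting constants, we may assume that $A$ and all $A_i$ vanish on $\emptyset$. Then, for some integer $c\ge0$,
\[
A=\min\bigl(r,(A_1+\dots+A_g-c)^+\bigr).
\]
Let $R=R_{p+r-1}$, let $r_i$ be the width of $A_i$, and fix distinct $z_1,\dots,z_g\in F$.

Given $y\in R_p^r$, the dealer chooses uniformly random lifts $\tilde y_0,\dots,\tilde y_{r-1}\in R$ of its coordinates and uniformly random $f_0,\dots,f_{c-1}\in R$. She forms the polynomial
\[
f(z)=\sum_{j<c+r}f_jz^j\in R[z],\qquad\text{where } f_{c+j}=\pi^j\tilde y_j\quad(0\le j<r).
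\]
For each $i$ she expands $f(z)=\sum_{j\ge0}u_{ij}(z-z_i)^j$ and feeds $(u_{ij})_{0\le j<r_i}$ to the scheme for $A_i$, using independent randomness. All these steps are $F$-linear.

Fix a coalition $X$, and put $D=\sum_iA_i(X)$. For a given $f$, all shares of $X$ can vanish if and only if each of the $g$ inputs lies in the corresponding kernel. By \eqref{kernel}, this is a homogeneous system of $D$ linear equations over $R$ in the coefficients of $f$. Modulo $\pi$ the system says that $f$ is divisible by
\[
Q(z)=\prod_i(z-z_i)^{A_i(X)},
\]
a polynomial of degree $D$.

Let $D'=\min(D,c+r)$. No nonzero polynomial of degree less than $D'$ over $F$ is divisible by $Q$. So the columns of the system that belong to $f_0,\dots,f_{D'-1}$ are linearly independent modulo $\pi$. A square matrix over $R$ is invertible if it is invertible modulo $\pi$. Hence the system is equivalent to one of the form
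\begin{equation}\label{solved}
f_j=\sum_{D'\le k<c+r}E_{jk}f_k\qquad(0\le j<D'),
\end{equation}
with $E_{jk}\in R$. (If $D\ge c+r$, it says that $f=0$.)

If $D'\le c$, then $A(X)=0$. For every $y$, the equations \eqref{solved} can be met by a suitable choice of $f_0,\dots,f_{D'-1}$. So $K_X=R_p^r$, as required.

Otherwise $D'=c+a$, where $a=A(X)\ge1$. The free coefficients $f_0,\dots,f_{c-1}$ do not occur on the right of \eqref{solved}, so the first $c$ equations can always be met. The remaining ones read
\begin{equation}\label{lifted}
\pi^j\tilde y_j=\sum_{a\le k<r}E_{c+j,c+k}\,\pi^k\tilde y_k\qquad(0\le j<a).
\end{equation}
Cancelling $\pi^j$ leaves a congruence modulo $\pi^{p+r-1-j}$, and $p+r-1-j\ge p$. Therefore in $R_p$ we have
\begin{equation}\label{reduced}
y_j=\sum_{a\le k<r}E_{c+j,c+k}\,\pi^{k-j}y_k\qquad(0\le j<a).
\end{equation}
Conversely, let $y$ satisfy \eqref{reduced}. Lift the $y_k$ with $k\ge a$ arbitrarily, and for $j<a$ define $\tilde y_j=\sum_{k\ge a}E_{c+j,c+k}\pi^{k-j}\tilde y_k$. Then $\tilde y_j$ is a lift of $y_j$, and \eqref{lifted} holds. Thus \eqref{reduced} describes $K_X$. As $k-j\ge1$ in every term, it has the form \eqref{kernel}.
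\end{proof}

\begin{example}
Take $F=\F_2$, $A=x_1+x_2$ and $p=1$. The two players receive $y_0+\pi\omega$ and $y_0+\pi(\omega+y_1)$, where $\omega$ is a random bit. Either of them learns only $y_0$, and together they also learn $y_1$.
\end{example}

A gate of width $1$ does not increase $p$. When $p=1$, two more operations come for free.

\begin{lemma}\label{minmax}
If $A_1$ and $A_2$ have $1$-schemes, then so do $\max(A_1,A_2)$ and $\min(A_1,A_2)$. The share of each player is the list of that player's shares in the two schemes.
\end{lemma}

\begin{proof}
Let $I_i=[A_i(\emptyset),A_i(P))$, and let $I$ be the corresponding interval for the new score. Coordinates with indices outside $I$ are set to $0$ in both schemes. Let $j\in I$.

For the maximum, feed $y_j$ to each scheme $i$ with $j\in I_i$. We have $j\ge A_i(\emptyset)$ for both $i$. So vanishing of the shares of $X$ forces $y_j=0$ exactly when $j<A_1(X)$ or $j<A_2(X)$.

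For the minimum, $j$ lies in at least one of $I_1,I_2$. If it lies in both, split $y_j$ into two random summands and feed one to each scheme. If it lies only in $I_1$, say, then $j<A_2(\emptyset)$, and we feed $y_j$ to the first scheme. In either case $y_j=0$ is forced exactly when $j<A_1(X)$ and $j<A_2(X)$. Different indices $j$ do not interact.
\end{proof}

\subsection{Formulas and Duality}

A \emph{formula} is a rooted tree whose nodes are gates or leaves labelled by variables $x_i$. A gate without arguments is a constant. Every node computes a score, and the width of this score is called the width of the node. The \emph{load} of a leaf is the sum of the widths of the gates above it. The load of a formula is the largest load of a leaf.

\begin{proposition}\label{compile}
Let $A$ be computed by a formula whose gates have at most $|F|$ arguments. For every $p\ge1$, the score $A$ has a $p$-scheme in which player $i$ receives at most $p+L$ symbols for each leaf of load $L$ labelled by $x_i$, and nothing else.
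\end{proposition}

\begin{proof}
Use induction on the formula. The claim is clear if the root is a leaf or has width $0$. If the root is a gate of width $r\ge1$, apply Lemma~\ref{gate}. On passing to the arguments of the root, $p$ increases by $r-1$ and all loads decrease by $r$.
\end{proof}

Define the \emph{dual} of a score by $A^*(X)=A(P)-A(P\setminus X)$. For simple games this is the usual dual.

\begin{proposition}\label{dualformula}
A formula for $A$ can be turned into a formula for $A^*$ with the same tree, the same variables at the leaves and the same widths.
\end{proposition}

\begin{proof}
We have $x_i^*=x_i$. If $A=\cl{\nu+\sum A_i}{\lambda}{\mu}$, then
\[
A^*=\cl{\nu'+\textstyle\sum A_i^*}{A(P)-\mu}{A(P)-\lambda},\qquad \nu'=A(P)-\nu-\textstyle\sum A_i(P).
\]
A score and its dual have the same width.
\end{proof}

\subsection{The Score of a Hierarchy}

Suppose that each player $t$ is assigned an integer $d_t\ge0$, which should be thought of as the rise of the threshold at $t$. For an interval $I$ of players let $S_I=\sum_{t\in I}x_t$ and $d_I=\sum_{t\in I}d_t$. Put
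\[
U_I=\max_J\,(S_J-d_J),\qquad V_I=S_I-U_I,\qquad M_I=\min_J\,(S_J-d_J),
\]
where $J$ runs over the initial segments of $I$, including the empty one. Both $U_I$ and $V_I$ take values in $[0,|I|]$.

Let $I$ consist of an interval $J$ followed by an interval $J'$. Then $U_I=\max(U_J,\,S_J-d_J+U_{J'})$. Substituting $S_J=U_J+V_J$ we obtain
\begin{align}
U_I&=U_J+(V_J+U_{J'}-d_J)^+,\label{recU}\\
V_I&=V_{J'}+\min(V_J+U_{J'},\,d_J).\label{recV}
\end{align}
These are the familiar rules for matching brackets. Each of them uses two gates with two arguments, and the values of these gates lie in $[0,|I|]$.

Removing one player at a time would give a formula of quadratic load. Repeated halving would use each variable polynomially many times. We avoid both defects by cutting into more and more pieces as the intervals get shorter.

\begin{lemma}\label{balance}
Let $B\ge1$ and $|I|\le B$. Each of $U_I$ and $V_I$ has a formula of load at most $32B$ in which gates have at most two arguments, only variables of $I$ occur, and each variable occurs at most $2\log 2B$ times. If all $d_t\in\{0,1\}$, the same is true of $M_I$ up to an additive constant.
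\end{lemma}

\begin{proof}
For a single player $t$, the pair $(U,V)$ equals $(x_t,0)$ if $d_t=0$ and $(0,x_t)$ otherwise. So we may assume $B>1$. Put $e=\lceil\log B\rceil\ge1$.

Suppose that an interval $I'$ is cut into consecutive pieces $J_1,\dots,J_g$. Apply \eqref{recU} repeatedly, each time splitting off the first piece. This expresses $U_{I'}$ through the $U_{J_i}$ and $V_{J_i}$, each used at most once, by fewer than $2g$ gates of width at most $|I'|$. Splitting off the last piece and using \eqref{recV} does the same for $V_{I'}$.

Let $e_j=2^j+j-1$, so that $e_0=0$ and $e_{j+1}-2e_j=2-j$. Let $h$ be the least index with $e_h\ge e$. At stage $j=0,\dots,h-1$ the current intervals have at most $2^{e-e_j}$ players. We cut each of them into at most $2^{e_{j+1}-e_j}$ pieces with at most $\max(1,2^{e-e_{j+1}})$ players, and expand as above. After $h$ stages only single players remain.

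Stage $j$ adds at most
\[
2\cdot2^{e_{j+1}-e_j}\cdot2^{e-e_j}=2^{e+3-j}
\]
to the load of a leaf. So the load is at most $2^{e+4}\le32B$. Each stage at most doubles the number of occurrences of a variable. From $e_{h-1}\le e-1$ we get $2^{h-1}\le e$, so a variable occurs at most $2^h\le2e\le2\log2B$ times.

Finally, let all $d_t\in\{0,1\}$, and define $U'_I$ using $1-d_t$ in place of $d_t$. Since $x_t-d_t=-\bigl((1-x_t)-(1-d_t)\bigr)$, we have $M_I(X)=-U_I'(P\setminus X)$. This differs from $(U_I')^*(X)$ by a constant, and Proposition~\ref{dualformula} applies.
\end{proof}

\section{Short Shares for Hierarchical and Ideal Complete Games}

\subsection{Some general comments}

The plan is to cut the players into blocks of about $\sqrt n$ consecutive players, regardless of the levels. A block may contain many thresholds, but they are all summarised by one score of small width. By the previous section this score can be shared at a cost that is nearly linear in the length of the block. The players who precede the block matter only through their number. So each of them takes part in one gate for the block, instead of one gate for each of its levels.

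For a general ideal complete game, a coalition can also be eliminated early by having too few senior members. We handle this by passing to pieces so short that only one of the two kinds of threshold can be met in each.

\subsection{Hierarchical games}

\begin{proposition}\label{hier}
Let $H$ be a disjunctive or conjunctive hierarchical game with $n$ players. Let $|F|\ge n$, and let $p\ge1$ and $1\le B\le n$ be integers. Then $H$ has a perfect linear scheme for secrets of $p$ symbols in which every share has at most
\[
(p+2)\,\frac nB+2(p+32B+2)\log2B
\]
symbols.
\end{proposition}

\begin{proof}
Let $H$ be disjunctive. Let $\kappa_t$ be the threshold of the level containing player $t$, and put $\kappa_0=1$ and $d_t=\kappa_t-\kappa_{t-1}\ge0$. A coalition wins if and only if $S_t\ge\kappa_t$ for some $t\in[0,n]$.

Cut $P$ into $\lceil n/B\rceil$ blocks of at most $B$ consecutive players. For a block $I=(u,v]$ we have
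\[
\max_{u\le t\le v}(S_t-\kappa_t)=S_u+U_I-\kappa_u.
\]
Hence $H$ is computed by
\[
\cl{\ \sum_{I=(u,v]}\cl{1-\kappa_u+x_1+\dots+x_u+U_I}{0}{1}}{0}{1},
\]
where the sum is over the blocks. The displayed gates have width at most $1$ and at most $n$ arguments. Substitute for each $U_I$ the formula of Lemma~\ref{balance}.

A player labels at most $n/B$ leaves of load at most $2$, one for each later block. Within the player's own block there are at most $2\log2B$ further leaves, of load at most $32B+2$. Proposition~\ref{compile} now gives the bound.

The conjunctive case follows from Propositions~\ref{dualgame} and~\ref{dualformula}, since dualising the formula preserves its leaves and their loads.
\end{proof}

\subsection{Corridor games}

\begin{definition}
Let $\alpha_0,\dots,\alpha_n$ (the \emph{floor}) and $\beta_0,\dots,\beta_n$ (the \emph{ceiling}) be integer sequences with increments in $\{0,1\}$. Suppose that $\alpha_0<0<\beta_0$ and that $w_t=\beta_t-\alpha_t\ge1$ for all $t$. For a given coalition, call a time $t$ \emph{high} if $S_t\ge\beta_t$ and \emph{low} if $S_t\le\alpha_t$. In the \emph{corridor game} defined by these sequences, a coalition wins if there is a high time with no low time before it.
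\end{definition}

\begin{lemma}\label{embed}
An ideal complete game with $n$ players and no dummies is a subgame of a corridor game with at most $3n+2$ players.
\end{lemma}

\begin{proof}
Take $a_t,b_t$ from Theorem~\ref{FP}. Replacing all values above $n+2$ by $n+2$ does not change the game. Put $a_0=b_0=1$, and start with floor $-1$ and ceiling $1$. For $t=1,\dots,n$ list, in this order:
\begin{itemize}
\item $b_t-b_{t-1}$ new players, at each of whom the ceiling rises by one;
\item $a_t-a_{t-1}$ new players, at each of whom the floor rises by one;
\item the original player $t$, at whom neither moves.
\end{itemize}
The floor stays below the ceiling, and there are at most $2n+2$ new players.

Consider a coalition of original players, and let $S_t$ refer to the original numbering. The first high time, if there is one, occurs at an original player. The time of the original player $t$ is high if and only if $S_t\ge b_t$. It is preceded by a low time if and only if $S_{u-1}\le a_u-2$ for some $u\le t$. So the winning rule is that of Theorem~\ref{FP}.
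\end{proof}

Fix a corridor game with $n$ players and a field with $|F|\ge n+1$. For an interval $\Sigma\subseteq[1,n]$ and $\epsilon\in\{0,1\}$, define $G_\Sigma^\epsilon(X)$ by looking at the first time in $\Sigma$ that is high or low. The value is $1$ if this time is high, $0$ if it is low, and $\epsilon$ if there is no such time.

\begin{lemma}\label{segment}
Let $\Sigma=[u,v]$ have at most $B$ elements, and put $w=\min(w_u,B)$. Suppose that $w_t>w/2$ for all $t\in\Sigma$. Then $G_\Sigma^\epsilon$ is a score, and it has a $1$-scheme in which the players $1,\dots,u$ receive at most one symbol each, the players in $(u,v]$ receive $O(B\log2B)$ symbols each, and the others receive nothing.
\end{lemma}

\begin{proof}
Cut $\Sigma$ into consecutive pieces $J_1,\dots,J_g$ with at most $\lceil w/2\rceil$ elements each, where $g\le3B/w$. No piece contains both a high time and a low time. Indeed, $S_t-\alpha_t$ changes by at most one at each step. It exceeds $w/2$ at a high time in $\Sigma$ and is at most $0$ at a low time, while two times in one piece differ by less than $w/2$.

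Define scores
\[
\Phi_i=\max_{t\in J_i}(S_t-S_u-\beta_t),\qquad \Psi_i=\min_{t\in J_i}(S_t-S_u-\alpha_t-1).
\]
The piece $J_i$ contains a high time if and only if $S_u+\Phi_i\ge0$. It contains no low time if and only if $S_u+\Psi_i\ge0$. Let $Z_{g+1}=-\infty$ if $\epsilon=0$ and $Z_{g+1}=\infty$ if $\epsilon=1$, and put
\[
Z_i=\max\bigl(\Phi_i,\min(\Psi_i,Z_{i+1})\bigr)\qquad(i=g,\dots,1).
\]
As no piece contains times of both kinds, $G_\Sigma^\epsilon=1$ if and only if $S_u+Z_1\ge0$. That is,
\begin{equation}\label{top}
G_\Sigma^\epsilon=\cl{1+x_1+\dots+x_u+Z_1}{0}{1}.
\end{equation}

Since $u\in J_1$, we have $\Psi_1\le-\alpha_u-1$ and
\[
-\beta_u\le\Phi_1\le|J_1|-1-\beta_u\le-\alpha_u-1.
\]
Also $\Phi_1\le Z_1\le\max(\Phi_1,\Psi_1)$. So $Z_1$ is unchanged by the map $\tau(y)=\cl{y}{-\beta_u}{-\alpha_u-1}$. This map commutes with maxima and minima. Therefore $Z_1$ is obtained by maxima and minima from the scores $\tau(\Phi_i)$ and $\tau(\Psi_i)$, each used at most once.

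These $2g$ scores have width at most $w$. Their values lie in an interval of length $w_u-1$, and they depend on fewer than $B$ players, each of whom changes them by at most one. For $J_i=[s,s']$ we have
\begin{align*}
\Phi_i&=x_{u+1}+\dots+x_s+U_{(s,s']}-\beta_s &&\text{with } d_t=\beta_t-\beta_{t-1},\\
\Psi_i&=x_{u+1}+\dots+x_s+M_{(s,s']}-\alpha_s-1&&\text{with } d_t=\alpha_t-\alpha_{t-1}.
\end{align*}
So each of $\tau(\Phi_i)$, $\tau(\Psi_i)$ is a single gate of width at most $w$, whose arguments are some variables and a formula from Lemma~\ref{balance} for an interval of at most $w$ players.

Apply Proposition~\ref{compile} with $p=1$ to these $2g$ formulas, and combine the schemes by Lemma~\ref{minmax}. In the resulting $1$-scheme for $Z_1$ only the players in $(u,v]$ receive shares, and each receives at most
\[
2g(1+w)+4(1+33w)\log2w=O(B\log2B)
\]
symbols. The gate in \eqref{top} has width at most $1$. If its width is $0$, no shares are needed. Otherwise Lemma~\ref{gate} with $p=r=1$ completes the proof.
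\end{proof}

\begin{proposition}\label{corridor}
If $|F|\ge n+1$, a corridor game with $n$ players has a perfect linear scheme for secrets of one symbol in which every share has $O(\sqrt n\log n)$ symbols.
\end{proposition}

\begin{proof}
Let $B=\lceil\sqrt n\rceil$, and cut $[1,n]$ into $\lceil n/B\rceil$ blocks of at most $B$ consecutive times. Cut each block from left to right into \emph{segments} as follows. A segment that starts at $u$ has parameter $w=\min(w_u,B)$, and it continues within the block for as long as $w_t>w/2$. If another segment follows in the same block, its parameter is at most $w/2$. All parameters lie in $[1,B]$, so a block has at most $\log2B$ segments.

Let $\Sigma_1,\dots,\Sigma_q$ be all the segments in order, so that $q\le\lceil n/B\rceil\log2B$. Put $G_{q+1}=0$ and
\[
G_i=\max\bigl(G_{\Sigma_i}^0,\min(G_{\Sigma_i}^1,G_{i+1})\bigr)\qquad(i=q,\dots,1).
\]
Time $0$ is neither high nor low, so $G_1$ is the given game. Lemmas~\ref{segment} and~\ref{minmax} give a $1$-scheme for it. A player receives $O(B\log2B)$ symbols from the two schemes of the player's own segment, and at most two symbols from each other segment. The total is $O(B\log2B+q)=O(\sqrt n\log n)$.
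\end{proof}

\subsection{Main Results}

It remains to choose the fields. We take them of characteristic $2$, so that all the schemes are linear over $\F_2$.

\begin{theorem}\label{mainH}
Let $H$ be a disjunctive or conjunctive hierarchical game with $n$ players and any number of levels. For every integer $\ell\ge\log n$, it has a perfect linear scheme for $\ell$-bit secrets in which every share has
\[
O\bigl((\sqrt{n\ell}+\ell)\log n\bigr)
\]
bits. In particular, $O(\sqrt n\log^{3/2}n)$ bits suffice for secrets of up to $\lceil\log n\rceil$ bits.
\end{theorem}

\begin{proof}
Let $s=\lceil\log n\rceil$, $F=\F_{2^s}$ and $p=\lceil\ell/s\rceil$. Apply Proposition~\ref{hier} with
\[
B=\min\bigl(n,\bigl\lceil\sqrt{np/\log n}\,\bigr\rceil\bigr).
\]
A share has $O(\sqrt{np\log n}+p\log n)$ symbols of $s$ bits each, and $ps\le2\ell$.
\end{proof}

\begin{theorem}\label{mainC}
Every ideal complete game with $n$ players has a perfect linear scheme for secrets of up to $\lceil\log n\rceil$ bits in which every share has $O(\sqrt n\log^2n)$ bits.
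\end{theorem}

\begin{proof}
Dummies need no shares, and deleting them leaves an ideal complete game. If only one player remains, give that player the secret. Otherwise apply Lemma~\ref{embed} and then Proposition~\ref{corridor}, over the smallest field of characteristic $2$ with at least $3n+3$ elements. Discard the shares of the new players.
\end{proof}

Both constructions are deterministic. Given the thresholds, or the sequences of Theorem~\ref{FP}, the maps $\sigma_i$ can be written down in time polynomial in $n$ and $\ell$. Indeed, the formulas have polynomial size, and in Lemma~\ref{gate} the number $c+r$ is at most the sum of the widths of the arguments. A winning coalition recovers the secret by solving a linear system.

Finally, we consider a hierarchy that grows forever. Players $1,2,\dots$ arrive one at a time, and a share cannot be changed once it is issued. Positive integers $k_1\le k_2\le\cdots$ are fixed in advance, and a finite coalition wins if $S_t\ge k_t$ for some $t$.

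\begin{theorem}\label{mainE}
For every such sequence of thresholds and every $\ell\ge1$, there is a perfect linear scheme for $\ell$-bit secrets in which player $t$ receives, on arrival, at most $4(\ell+36t)\log2t$ bits.
\end{theorem}

\begin{proof}
Replacing $k_t$ by $\min(k_t,t+1)$ does not change the game. Put $k_0=1$ and $d_t=k_t-k_{t-1}$. For $j\ge0$ let
\[
I_j=[2^j,2^{j+1}),\qquad r_j=k_{2^j-1}\le2^j,\qquad T_j=\min(r_j,U_{[2^j,\infty)}).
\]
Then $T_0$ is the game. Since $r_{j+1}=r_j+d_{I_j}$, equation \eqref{recU} gives
\[
T_j=\cl{U_{I_j}+\cl{V_{I_j}+T_{j+1}-d_{I_j}}{0}{r_j}}{0}{r_j}.
\]
Unroll this recursion for $j<h$, and replace $T_h$ by a sum of $r_h$ fictitious variables, added two at a time. Use Lemma~\ref{balance} for $U_{I_j}$ and $V_{I_j}$. All gates of the resulting formula have at most two arguments, and the formula computes the game on coalitions inside $[1,2^h)$. Apply Proposition~\ref{compile} with $F=\F_2$ and $p=\ell$.

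Both gates of stage $j$ vanish on $\emptyset$ and have width exactly $r_j$, whatever $h>j$ is. The dealer works from the root downwards, so her actions at stage $j$ do not depend on $h$. She can perform them when player $2^j$ arrives, and keep the input for $T_{j+1}$ for later.

A player $t\in I_j$ labels at most $4(j+1)\le4\log2t$ leaves. Each has load at most $2\sum_{i\le j}r_i+32\cdot2^j\le36t$.
\end{proof}

\section{Conclusion and Further Research}

Weights, even rough ones, describe only shallow hierarchies. Nevertheless, a hierarchy of any depth, and more generally any ideal complete game, can share a short secret with about $\sqrt n$ bits per player, up to logarithmic factors.

The main open question is the true order of this quantity. The best lower bound we know of is the logarithmic one, which already holds for simple majority games (Bogdanov, Guo \& Komargodski, 2020).

A smaller exponent cannot come from improving Lemma~\ref{balance} alone, as a standard entropy argument shows. Consider a $1$-scheme for $x_1+\dots+x_B$, which is $U_I$ with all $d_t=0$, and let its input be uniform. Let $h_j$ be the entropy, in symbols, of the first share given the next $j$ shares. These $j$ shares say nothing about $y_j$, but together with any other share they determine it. Hence $h_j\ge h_{j+1}+1$ for $j\le B-2$, and $h_{B-1}\ge1$. So the first share has at least $B$ symbols, and our cost of $O(B\log 2B)$ for a block is within a logarithmic factor of the best possible for $1$-schemes.

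It would also be interesting to know whether the dependence on $\ell$ in Theorem~\ref{mainH} extends to all ideal complete games. The obstacle is that Lemma~\ref{minmax} is available only for $p=1$.

\end{document}
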